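# The Cost of Bounding Causal Effects Under Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked neural causal models bound an interventional probability by searching the DAGs represented by a CPDAG. We ask how much such a search can save over enumeration. Fix any CPDAG on $n$ variables without hidden confounding, any treatment set, and a single outcome variable. Let $\mu$ be the number of distinct identification formulas for the query. We show that *every* assignment of values in $(0,1)$ to these formulas is attained exactly by one positive, faithful distribution whose variables have $O(n^6)$ bits each. Consequently, a method that accesses the distribution only by evaluating DAGs in the class needs $\mu$ evaluations to guarantee any error below $1/2$, or $\mu/3$ if it is randomized. Enumeration matches this on every CPDAG, and $\mu$ can be $(n!)^{1-o(1)}$. We also give two reductions for methods that inspect the distribution. In particular, unless $\mathrm{FPT}=\mathrm{W}[1]$, exact bounds cannot be computed from a probability table in time $(n!)^{o(1)}$ times a polynomial in its size, even when all variables but one are binary.

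## 1 Introduction

Observational data usually determine a causal graph only up to Markov equivalence. A causal query then has several possible values, and the analyst wants the smallest and the largest. Classical methods find them by enumeration [8, 11, 5]. Ejaz, Pan, Yang and Bareinboim [2] instead express the two bounds as optima over masked neural causal models, and search for them with a learned distribution over causal orders. Their experiments recover the bounds accurately. How far can such a search be improved if it must be accurate on every nonparametric model?

A search can skip a graph only if the values it has seen say something about the value it skips. There is reason to hope that they do. All the values are functionals of one distribution, and neighboring graphs share most of their mechanisms.

Consider $k\ge2$ genes $X_1,\dots,X_k$. Each is linked to a protein $W_i$ by an edge of unknown direction, and every protein affects a phenotype $Y$. Activating all the genes has $2^k$ possible effects, one for each orientation. Suppose genes are rarely active and each protein nearly always agrees with its gene. After the intervention, $W_i$ is then active essentially when $X_i\to W_i$. The proteins display the orientation, and $Y$ can respond to that display in any way. One orientation says nothing about the next.

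In this example, $Y$ is known to lie directly downstream of every ambiguous edge. In general, those edges may be far away, their orientations constrain one another, and the parents of $Y$ may themselves be unknown. We show that none of this restricts the possible effects. We make three contributions, all for a single outcome variable and no hidden confounding.

1. For every CPDAG, the $\mu$ possible effects can be prescribed arbitrarily, using a faithful distribution with vector-valued covariates (Thm. 1). Values in a small interval can be prescribed with an almost uniform distribution (Thm. 2).
2. Over these distributions, a method that sees only the query values of DAGs in the class needs $\Theta(\mu)$ evaluations, for every CPDAG and query (Thm. 3).
3. For methods that inspect the model, we give a reduction from circuit satisfiability that applies to every CPDAG, with distributions that are Markov but not necessarily faithful (Thm. 4). For exact bounds from explicit tables, we prove a superexponential lower bound assuming $\mathrm{FPT}\ne\mathrm{W}[1]$ (Thm. 5).

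Appendix A states the published results that we use, and Appendix B contains the proofs.

## 2 Background and Problem Statement

### 2.1 Related work

**Enumerating possible effects.** IDA and joint-IDA enumerate parent sets of the treatments [8, 11]. Perković [14] characterizes when a partial orientation identifies an effect. The closest result to ours is due to Guo and Perković [5]. They partition the equivalence class into subclasses that each identify the effect, and show that any *two* subclasses are separated by some linear Gaussian model. This leaves open whether the values obey joint equations or inequalities that a search could exploit. Thm. 1 shows that, in the nonparametric model with one outcome variable, they obey none. Like their proof, ours starts from paths between a treatment and the outcome.

**Optimizing over graphs.** Padh et al. [12] bound effects by gradient-based search over plausible DAGs. Ejaz et al. [2] prove that the global optima of their masked formulation are the sharp CPDAG bounds. We study the cost of reaching these optima.

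**Computational hardness.** Markov equivalent DAGs can be counted and sampled in polynomial time [16]. Park and Lee [13] prove coNP-hardness for a different problem, deciding whether a counterfactual probability vanishes in every model of a partial ancestral graph. Factorial-type lower bounds for ordering problems, such as [6], have rested on the Exponential Time Hypothesis, which was refuted in 2026 (see [17]). We do not use that hypothesis or its stronger forms.

### 2.2 Preliminaries

**Notation.** Let $\mathcal E$ be a CPDAG on a set $\mathbf V$ of $n$ variables with finite domains. We write $\mathcal G\in\mathcal E$ for the DAGs that it represents. Fix a set $\mathbf X$ of $k$ treatments and one outcome $Y\notin\mathbf X$. The logistic function is $\sigma(t)=1/(1+e^{-t})$.

**Distributions.** A distribution $P$ is *Markov* to $\mathcal E$ if it factorizes over the DAGs in $\mathcal E$. It is *faithful* if, in addition, it has no conditional independences beyond their d-separations. For a positive Markov $P$, every Markovian structural causal model with graph $\mathcal G$ and distribution $P$ gives the query $P(y\mid do(\mathbf x))$ the value

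$$Q_{\mathcal G}=\sum_{\mathbf v\text{ agreeing with }\mathbf x,\,y}\ \prod_{V_i\notin\mathbf X}P(v_i\mid \mathbf{pa}_i^{\mathcal G}).$$

The problem in [2, Def. 1] therefore takes the following form.

**Definition 1 (Interventional bounds).** *The bounds of the query are $l=\min_{\mathcal G\in\mathcal E}Q_{\mathcal G}$ and $r=\max_{\mathcal G\in\mathcal E}Q_{\mathcal G}$.*

## 3 The Possible Effects of an Equivalence Class

### 3.1 Signatures

We first describe which features of a DAG can affect the query.

**Definition 2 (Channels and signatures).** *A* channel *is a path $p=(V_0,\dots,V_\ell)$ in $\mathcal E$ such that $V_0$ is its only treatment, $V_\ell=Y$, and $\mathcal E$ has no edge $V_j\to V_i$ with $i<j$. For $\mathcal G\in\mathcal E$, let*

$$s_p(\mathcal G)=\mathbb 1[\text{no vertex of }p\text{ is a parent of }V_0\text{ in }\mathcal G].$$

*The vector $s(\mathcal G)=(s_p(\mathcal G))_p$ is the* signature *of $\mathcal G$. We write $\mathcal S$ for the set of signatures and $\mu=|\mathcal S|$.*

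Channels are the proper possibly causal paths of [14].

**Proposition 1.** *[Signatures determine effects] If $s(\mathcal G)=s(\mathcal G')$, then $Q_{\mathcal G}=Q_{\mathcal G'}$ for every positive $P$ that is Markov to $\mathcal E$.*

Thm. 1 below implies the converse. Hence $\mu$ is the number of distinct identification formulas, the quantity enumerated in [5].

The example in Sec. 1 has $\mu=2^k$. On the complete CPDAG, fix the order of the treatments and put $Y$ last. Each remaining variable $W$ can follow any number of treatments from $0$ to $k$, and the channels $(X,W,Y)$ record that number. Thus

$$\mu\ge(k+1)^{n-k-1},$$

which is $(n!)^{1-o(1)}$ for $k=\lceil n/\log n\rceil$.

### 3.2 Prescribing every effect

Our main result says that Prop. 1 is the only constraint on the query values.

**Theorem 1.** *[Variation independence] For every $\mathcal E$, $\mathbf X$ and $Y$, there are domains of $O(n^6)$ bits per variable and values $\mathbf x,y$ with the following property. For every function $q:\mathcal S\to(0,1)$, there is a positive distribution faithful to $\mathcal E$ such that*

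$$Q_{\mathcal G}=q(s(\mathcal G))\qquad\text{for all }\mathcal G\in\mathcal E.$$

*The treatments and the outcome take four values each. They can be binary if the distribution is only required to be positive and Markov.*

The restriction to one outcome variable is necessary. For two disconnected edges $X_1-Y_1$ and $X_2-Y_2$, the four values of $P(y_1,y_2\mid do(x_1,x_2))$ form a matrix of rank one.

The construction places a chain of noisy copies along each channel. Under the intervention, the chain carries a $1$ when its treatment comes first among the channel's vertices. The neighbors of $Y$ thus jointly hold the signature.

The difficulty is that $Y$ cannot depend freely on all of its neighbors, since this would create a collider that is absent from $\mathcal E$. We show that any function of the signature splits into a signed sum of local terms along a junction tree (Lemma 4). Using this sum as the log-odds of $Y$ respects $\mathcal E$. The use of widely separated probability scales follows the ranking semantics of Goldszmidt and Pearl [4].

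This construction makes the treatments very rare. On a small scale, the same freedom is present with essentially perfect overlap.

**Theorem 2.** *[Almost uniform distributions] Take the domains and query of Thm. 1, with four-valued treatments and outcome. For every $\alpha>0$ there is a $\beta>0$, depending on $\alpha,\mathcal E,\mathbf X,Y$, such that every $q:\mathcal S\to[\tfrac14-\beta,\tfrac14+\beta]$ is attained by a faithful distribution whose probabilities are all within a factor $1\pm\alpha$ of uniform.*

## 4 Lower Bounds on Optimization

### 4.1 Search by evaluation

An *evaluation algorithm* knows $\mathcal E$, the domains and the query. It adaptively chooses DAGs $\mathcal G\in\mathcal E$ and receives the exact values $Q_{\mathcal G}$. It has no other access to $P$, and its computation is unrestricted.

With perfectly fitted mechanisms, this covers the enumeration and sampling baselines of [2]. It also covers policy-gradient search over masks in the class, since all such masks fit the data equally well. It does not cover information obtained from the fitted parameters or from masks outside the class.

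**Theorem 3.** *[Enumeration is optimal on every CPDAG] Fix $\mathcal E,\mathbf X,Y$ and the domains and query of Thm. 2. Then $\mu$ evaluations determine $l$ and $r$. Conversely, consider either of the following tasks:*

1. *estimating $r$ within a fixed error $\eta<1/2$, for all positive faithful distributions;*
2. *computing $r$ exactly, for all faithful distributions within a fixed factor $1\pm\alpha$ of uniform, where $0<\alpha<1$.*

*In the worst case, a deterministic evaluation algorithm needs $\mu$ evaluations for the task. A randomized one that succeeds with probability $2/3$ needs at least $\mu/3$. The same holds for $l$.*

The constant answer $1/2$ has error at most $1/2$. Any improvement on this guarantee therefore costs as much as the exact answer, up to a factor of three.

### 4.2 Models given by circuits

An algorithm might instead inspect the model. A *circuit description* of $P$ consists of Boolean circuits that compute the factors in its factorization over $\mathcal E$ (Lemma 1), up to the normalization of each chain component. To separate search from inference, we also supply a circuit that approximates the query in any given DAG.

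**Theorem 4.** *[Reduction from circuit satisfiability] Fix $0<\beta<1/2$. There is a randomized polynomial-time procedure that takes $\mathcal E,\mathbf X,Y$ and a Boolean circuit $\Phi$ with $N\le\log_2\mu-2$ inputs. It returns a circuit description of a positive distribution Markov to $\mathcal E$, and a circuit that approximates every $Q_{\mathcal G}$ within $\beta$. If $\Phi$ is unsatisfiable, then $r\le\beta$. If $\Phi$ is satisfiable, then $r\ge1-\beta$ with probability at least $3/4$.*

Suppose that, on some family of CPDAGs and queries, $r$ can be estimated from such inputs with error below $1/2-\beta$ in time $\mu^\gamma$ times a polynomial. Each member of the family then yields a randomized satisfiability test for circuits with $N=\lfloor\log_2\mu\rfloor-2$ inputs, running in time $2^{\gamma N}\mathrm{poly}(n,|\Phi|)$.

### 4.3 Models given by tables

Finally, we consider small domains. Suppose the whole joint table is given as a list of positive integer weights with total bit length $L$. Enumeration takes time $n!\,L^{O(1)}$. One might hope to replace $n!$ by $2^{O(n)}$ through dynamic programming over subsets. The next result excludes this under the standard assumption $\mathrm{FPT}\ne\mathrm W[1]$. This assumption says that $\kappa$-cliques in $D$-vertex graphs cannot be detected in time $g(\kappa)D^{O(1)}$ for any computable $g$.

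**Theorem 5.** *[Explicit tables] Assume $\mathrm{FPT}\ne\mathrm W[1]$. Consider computing $r$ exactly for positive distributions faithful to the complete CPDAG.*

1. *No deterministic algorithm does this in time $L^{O(1)}$, even when all variables are binary and $L=2^n n^{O(1)}$.*
2. *No deterministic algorithm does this in time $(n!)^{o(1)}L^{O(1)}$, even when all variables but one are binary.*

*Here $o(1)$ denotes any computable function of $n$ that decreases to zero.*

## 5 Conclusions

For one outcome variable and sufficiently rich covariates, the possible effects in a Markov equivalence class are variation independent (Thm. 1). Search by evaluation therefore cannot improve on minimal enumeration by more than a constant factor, on any CPDAG (Thm. 3). Thms. 4 and 5 give computational barriers for methods with full access to the model.

These are worst-case results, and they are consistent with the accuracy reported in [2]. They show that a guarantee for such a search needs assumptions on the mechanisms as well as on the graph. Our examples with wide bounds use rare treatments, while our almost uniform examples may have very narrow bounds. The cost of constant accuracy under a fixed overlap condition is not settled here.

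# Appendices

## A Extended Background

A *chain component* of $\mathcal E$ is a connected component of its undirected edges. We use four published facts.

**(F1) Structure of CPDAGs [1].** $\mathcal E$ has no partially directed cycle. Each chain component $\tau$ is chordal, and all its vertices have the same set $\mathbf{Pa}(\tau)$ of parents in $\mathcal E$. In each $\mathcal G\in\mathcal E$, the parents of a vertex within its component form a clique. Every unshielded collider of $\mathcal G$ is directed in $\mathcal E$.

**(F2) Junction trees [7].** A connected chordal graph on at most $n$ vertices has at most $n$ maximal cliques, which can be found in polynomial time. They can be arranged in a tree in which the cliques containing any given vertex form a subtree. The *separator* of a tree edge $KK'$ is $K\cap K'$. It meets every path from a vertex in a clique on one side of that edge to a vertex in a clique on the other side.

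**(F3) Identification [14]; see also [5, Thms. 1 and 6].** Let $\mathcal M$ be obtained by orienting some edges of $\mathcal E$ as in one of its DAGs and closing under Meek's sound orientation rules [9]. Define channels of $\mathcal M$ as in Def. 2. If each of them starts with a directed edge, then all DAGs in $\mathcal E$ that agree with $\mathcal M$ give the same effect of $\mathbf X$ on $Y$.

**(F4) Faithfulness [10].** For binary variables and any DAG, the conditional probability tables that give an unfaithful distribution have Lebesgue measure zero.

We also record two elementary lemmas.

**Lemma 1 (Factorization).** *Let $P=\prod_\tau P_\tau(\mathbf v_\tau\mid\mathbf v_{\mathbf{Pa}(\tau)})$, where each $P_\tau$ is a positive conditional distribution. Suppose each $P_\tau$ is a product of factors, each depending only on $\mathbf{Pa}(\tau)$ and one clique of $\tau$. Then $P$ is Markov to $\mathcal E$.*

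*Proof.* Fix $\mathcal G\in\mathcal E$, a component $\tau$, and values of $\mathbf{Pa}(\tau)$. Sum out the vertices of $\tau$ in reverse topological order. The remaining neighbors of the vertex being removed are its parents in $\tau$. Its conditional distribution thus depends only on its parents in $\mathcal G$. By (F1), summing it out leaves another factor on a clique. Hence $P_\tau$ factorizes according to $\mathcal G$. □

**Lemma 2 (Redrawing process).** *Let $P$ be positive and Markov to $\mathcal E$, and let $\pi$ be a topological order of $\mathcal G\in\mathcal E$. Draw a full assignment from $P$ and visit the variables in the order $\pi$:*

- *at a non-treatment, freeze its current value;*
- *at a treatment, freeze it at its value in $\mathbf x$, and redraw all unfrozen variables from $P$ conditioned on the frozen values.*

*Then $Y$ is frozen at $y$ with probability $Q_{\mathcal G}$.*

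*Proof.* By induction, given the frozen values, the unfrozen variables have the corresponding conditional law under $P$. Each non-treatment is therefore frozen according to its conditional distribution given its predecessors, which is $P(v_i\mid\mathbf{pa}_i^{\mathcal G})$. □

## B Further Results and Proofs

### B.1 Signatures

Any subsequence of a channel that keeps both endpoints and is a path is again a channel. We use this throughout.

**Proof of Proposition 1.** Let $\mathcal M$ direct exactly the edges on which $\mathcal G$ and $\mathcal G'$ agree. Sound rules cannot orient any other edge, so $\mathcal M$ is closed under Meek's rules. By (F3), it suffices to show that every channel of $\mathcal M$ starts with a directed edge.

Otherwise, take a shortest channel $p=(V_0,\dots,V_\ell)$ of $\mathcal M$ that starts with an undirected edge. It is also a channel of $\mathcal E$. Consider an edge of $\mathcal M$ between $V_0$ and $V_j$ with $j\ge2$. It does not point into $V_0$, because $p$ is a channel. It is not undirected, by minimality. So it points out of $V_0$ in both DAGs. The DAG with $V_0\to V_1$ therefore has $s_p=1$, and the other has $s_p=0$. This is a contradiction. □

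Call $U$ a *possible parent* of $Y$ if $\mathcal E$ contains $U-Y$ or $U\to Y$. Let $C$ be a set of possible parents. If a channel $p$ meets $C$, and $V_i$ is its last vertex in $C$, define the *truncation*

$$p{\downarrow}C=(V_0,\dots,V_i,Y).$$

Otherwise set $p{\downarrow}C=\varnothing$. We also set $\varnothing{\downarrow}C=\varnothing$. For a binary vector $z$ indexed by channels, put $z_\varnothing=0$ and define

$$(T_Cz)_p=z_{p\downarrow C}.$$

**Lemma 3 (Signatures and orders).** *Let $\pi$ be a topological order of $\mathcal G\in\mathcal E$.*

*(a) $s_p(\mathcal G)=1$ if and only if $V_0$ precedes every other vertex of $p$ in $\pi$.*

*(b) If a set $C$ of possible parents contains $\mathbf{Pa}_Y^{\mathcal G}$, then $T_C\,s(\mathcal G)=s(\mathcal G)$.*

*Proof.* We first prove the following claim. If $A,B$ lie on a channel and every vertex between them on the channel is later in $\pi$ than both, then $A$ and $B$ are adjacent.

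Take a shortest subsequence from $A$ to $B$ that is a path. If it has interior vertices, let $U$ be the latest of them in $\pi$. Both neighbors of $U$ in the subsequence point into $U$ in $\mathcal G$, and they are non-adjacent by minimality. By (F1), both edges are directed in $\mathcal E$. One of them points backward along the channel, which is impossible. This proves the claim.

(a) If $V_0$ comes first, it has no parent on $p$. Otherwise, let $V_i$ be the first vertex along $p$ that precedes $V_0$ in $\pi$. By the claim, $V_i$ is a parent of $V_0$.

(b) Suppose some vertex of $p$ precedes $Y$ in $\pi$. By the claim, the last such vertex along $p$ is a parent of $Y$, so it lies in $C$. Hence every vertex deleted by truncation is later than $Y$, and deleting it does not change the condition in (a). If $p$ avoids $C$, then $V_0$ is later than $Y$, so $s_p(\mathcal G)=0$. □

From now on, $\tau$ denotes the chain component of $Y$. Fix a junction tree of $\tau$, and let $\mathcal T$ be the subtree of cliques containing $Y$. For a clique or separator $K$ of $\mathcal T$, put

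$$K^\circ=(K\setminus\{Y\})\cup\mathbf{Pa}(\tau).$$

This is a set of possible parents of $Y$. For any real function $f$ of binary vectors indexed by channels, define

$$h_f(z)=\sum_{K}f(T_{K^\circ}z)-\sum_{S}f(T_{S^\circ}z).\tag{1}$$

The first sum runs over the cliques of $\mathcal T$. The second has one separator $S$ for each edge of $\mathcal T$. The form of (1) is borrowed from the clique–separator formula for decomposable distributions [7].

**Lemma 4 (Local decomposition).** *For every $f$ and every signature $s$, we have $h_f(s)=f(s)$.*

*Proof.* Let $s=s(\mathcal G)$. By (F1), some clique $K_0$ of $\mathcal T$ contains $Y$ and its parents in $\tau$. Lemma 3(b) gives

$$s_p=s_{p\downarrow K_0^\circ}\quad\text{for every }p.\tag{2}$$

So the term of $K_0$ in (1) is $f(s)$. Root $\mathcal T$ at $K_0$, and pair every other clique $K$ with the separator $S$ on its edge toward the root. We show that $T_{K^\circ}s=T_{S^\circ}s$, so that all other terms cancel.

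Fix a channel $p$ and let $p'=p{\downarrow}K^\circ$. Since $S^\circ\subseteq K^\circ$, we have $p{\downarrow}S^\circ=p'{\downarrow}S^\circ$. We must therefore show that $s_{p'}=s_{p'\downarrow S^\circ}$. This is immediate if $p'=\varnothing$, or if the penultimate vertex $A$ of $p'$ lies in $S^\circ$.

Otherwise $A\in K\setminus S$. Consider the maximal stretch of $p'$ that ends at $A$ and avoids $S^\circ$. On a channel, the predecessor of a vertex of $\tau$ lies in $\tau$ or in $\mathbf{Pa}(\tau)\subseteq S^\circ$. The stretch is thus a path within $\tau$. It avoids $Y$, so it avoids all of $S$. By (F2) it avoids $K_0$, and hence $K_0^\circ$.

Truncation at $S^\circ$ deletes exactly this stretch, or gives $\varnothing$ if the stretch starts at $V_0$. In both cases,

$$p'{\downarrow}K_0^\circ=(p'{\downarrow}S^\circ){\downarrow}K_0^\circ .$$

Applying (2) to both sides gives $s_{p'}=s_{p'\downarrow S^\circ}$. □

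**Lemma 5 (Few channels suffice).** *One can find in polynomial time a family $\mathcal P$ of $O(n^6)$ channels, closed under nonempty truncations, such that any two distinct signatures differ on $\mathcal P$.*

*Proof.* Consider each treatment $X$, each vertex $U$, each maximal clique $K$ in the component of $X$, and each $I\subseteq K$ with $|I|\le2$. Select one channel, if there is one, that starts with $X,U$ and avoids $K\setminus I$ after its first vertex. This is a reachability problem: by (F1), a path with no backward edge has no backward chord. We select $O(n^5)$ channels. Adding their truncations gives $\mathcal P$.

Suppose $s(\mathcal G)\ne s(\mathcal G')$. Take a shortest channel $p=(X,V_1,\dots,V_\ell)$ on which they differ, say with $s_p(\mathcal G)=1$ and $s_p(\mathcal G')=0$. Some $V_j$ is a parent of $X$ in $\mathcal G'$. The signatures also differ on $(X,V_j,\dots,V_\ell)$, so $j=1$. Likewise, a chord among $V_1,\dots,V_\ell$ would give a shorter channel on which they differ. Hence these vertices meet any clique at most twice.

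Let $K$ be a maximal clique containing $X$ and its $\mathcal G$-parents within its component. Put $I=K\cap\{V_1,\dots,V_\ell\}$. A channel was selected for $(X,V_1,K,I)$, since $p$ qualifies. It contains $V_1$, a parent of $X$ in $\mathcal G'$. It contains no parent of $X$ in $\mathcal G$: those within the component lie in $K\setminus I$, and the others lie on no channel from $X$. The two signatures differ on this channel. □

We now index all vectors by $\mathcal P$. Since $\mathcal P$ is closed under truncation, (1) and Lemma 4 remain valid.

### B.2 Prescribing the effects

**Variables.** Each treatment is one bit, and so is $Y$. The query is $P(Y=1\mid do(\mathbf X=\mathbf 1))$. For each $p=(V_0,\dots,V_\ell)\in\mathcal P$ and $1\le i<\ell$, the variable $V_i$ holds a bit $b_{p,i}$. Each remaining variable is the tuple of the bits it holds, and is constant if it holds none. Let $\Lambda$ be the total number of bits.

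Write $b_{p,0}$ for the value of the treatment $V_0$, and put $z_p=b_{p,\ell-1}$. Thus $z_p$ is held by the penultimate vertex of $p$. In particular, $T_Cz$ depends only on the variables in $C$.

**Base distribution.** Define an integer cost

$$c(\mathbf v)=\sum_{X\in\mathbf X}x+\sum_{p\in\mathcal P}\ \sum_{i=1}^{\ell(p)-1}\min(i,2)\,\mathbb 1[b_{p,i}\ne b_{p,i-1}].$$

For $0<\varepsilon<1$, let $P_0(\mathbf v)\propto\varepsilon^{c(\mathbf v)}$. Under $P_0$, the treatments are independent with odds $\varepsilon$. Each $b_{p,i}$ copies $b_{p,i-1}$ with error odds $\varepsilon^{\min(i,2)}$, and $Y$ is an independent fair bit.

Group these kernels by the chain component of the bit they generate. Each bit is copied from an undirected neighbor or from a parent of the component, and the dependencies among bits are acyclic. So $P_0$ has the form in Lemma 1.

**Outcome.** Given $f$, define

$$P_f(\mathbf v)=P_0(\mathbf v)\,\frac{e^{y\,h_f(z)}}{Z(\mathbf v_{\mathbf{Pa}(\tau)})},\qquad Z=\mathbb E_0\big[e^{Y h_f(z)}\mid\mathbf v_{\mathbf{Pa}(\tau)}\big].\tag{3}$$

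Here $y$ is the value of $Y$ in $\mathbf v$. Only the conditional distribution of $\tau$ changes. Each new factor depends only on $\mathbf{Pa}(\tau)$ and one clique of $\tau$. By Lemma 1, $P_f$ is positive and Markov to $\mathcal E$. Since $P_0$, $Z$ and $z$ do not depend on $y$,

$$P_f(Y=1\mid\text{all other variables})=\sigma(h_f(z)).\tag{4}$$

**Proposition 2 (Approximate realization).** *Under $P_f$, every $\mathcal G\in\mathcal E$ satisfies*

$$\big|Q_{\mathcal G}-\sigma(f(s(\mathcal G)))\big|\le n\,2^\Lambda e^{8n\|f\|_\infty}\,\varepsilon .$$

*Proof.* Fix a topological order $\pi$ of $\mathcal G$ and run the process of Lemma 2. For a prefix $F$ of $\pi$ that does not contain $Y$, define a reference assignment $u^F$ to $\mathbf V\setminus\{Y\}$:

- a treatment is $1$ exactly when it lies in $F$;
- the interior bits of $p$ are all $1$ if $V_0\in F$ and $V_0$ precedes every interior vertex of $p$, and are all $0$ otherwise.

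Adding a non-treatment to $F$ does not change $u^F$. Adding a treatment changes no variable that is already in $F$.

We claim that $u^F$ is the unique minimizer of $c$ among assignments to $\mathbf V\setminus\{Y\}$ that agree with it on $F$. The cost splits into one part for each treatment $X$ together with its channels. If $X\notin F$, the all-zero assignment is the only one that makes this part zero. If $X\in F$, the part splits further by channel, and there are two cases.

- If $X$ precedes all interior vertices, setting every bit to $1$ is the only choice of cost $0$.
- Otherwise, some interior bit is frozen at $0$. Setting every interior bit to $0$ costs $1$. Any other choice has two unequal consecutive interior bits and costs at least $2$.

This proves the claim.

We have $|h_f|\le H:=2n\|f\|_\infty$, so $P_f/P_0$ lies in $[e^{-2H},e^{2H}]$. If the frozen values agree with $u^F$, a draw therefore differs from $u^F$ outside $Y$ with probability at most $\delta=2^\Lambda e^{4H}\varepsilon$. At most $n$ draws occur before $Y$ is frozen. With probability at least $1-n\delta$, all of them agree with the reference assignments.

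On this event, the last draw agrees with $u^F$, where $F$ is the set of predecessors of $Y$. In that assignment, $z_p=1$ exactly when $V_0$ precedes $Y$ and all interior vertices of $p$. Lemma 3(a) gives $z=s(\mathcal G)$. By (4) and Lemma 4, the conditional probability that $Y=1$ is $\sigma(f(s(\mathcal G)))$. □

For $\theta\in\mathbb R^{\mathcal S}$, let $f_\theta(s)=\theta_s$ on signatures and $f_\theta=0$ elsewhere. Let $Q(\theta,\varepsilon)\in(0,1)^{\mathcal S}$ list the query values under $P_{f_\theta}$. This is well defined by Prop. 1 and smooth in $\theta$. By Prop. 2, as $\varepsilon\to0$,

$$Q(\theta,\varepsilon)\to(\sigma(\theta_s))_{s\in\mathcal S}\quad\text{uniformly on bounded sets of }\theta.\tag{5}$$

**Proof of Theorem 1.**

*Exact values.* Let $\theta^*=\sigma^{-1}(q)$, coordinatewise, and let $\mathcal B=\theta^*+[-1,1]^{\mathcal S}$. By (5), for small $\varepsilon$ we have $\|\sigma^{-1}(Q(\theta,\varepsilon))-\theta\|_\infty\le1$ on $\mathcal B$. The continuous map

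$$\theta\mapsto\theta^*+\theta-\sigma^{-1}(Q(\theta,\varepsilon))$$

then sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and at that point $Q(\theta,\varepsilon)=q$. This proves the statement for binary treatments and outcome. Each variable has $O(n^6)$ bits by Lemma 5, and the domains do not depend on $q$.

*Faithfulness.* Choose a positive binary distribution $P'$ faithful to $\mathcal E$ such that $P'(Y=1\mid\text{all other variables})>\max q$ everywhere. It exists by (F4), since these inequalities define an open set that contains a product distribution. Its query values $Q'$ depend only on the signature, and they exceed $\max q$. By the first part, some positive Markov $P$ attains the target $q/Q'$.

Let each variable be a pair, and give the pairs the product law $P\otimes P'$. This law is positive and Markov to $\mathcal E$. Any conditional independence under it implies the same conditional independence under $P'$, so it is faithful. Set every treatment to $(1,1)$ and take $y=(1,1)$. The formula for $Q_{\mathcal G}$ factors over the two coordinates and gives $(q/Q')\,Q'=q$. □

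**Proof of Theorem 2.** At $\theta=0$ we have $P_{f_\theta}=P_0$, and every query value is $1/2$. Let $J(\varepsilon)$ be the Jacobian of $Q(\cdot,\varepsilon)$ at $\theta=0$. We show that it is invertible for all but finitely many $\varepsilon$.

Put $w_\theta=P_{f_\theta}/P_0$, and number the variables in a topological order of $\mathcal G$. Then

$$Q_{\mathcal G}=\mathbb E\Big[Y\prod_{V_i\notin\mathbf X}\frac{\mathbb E_0[w_\theta\mid V_1,\dots,V_i]}{\mathbb E_0[w_\theta\mid V_1,\dots,V_{i-1}]}\Big],\tag{6}$$

where the outer expectation is under the interventional law given by $P_0$ and $\mathcal G$. The function $h_{f_\theta}$ is linear in $\theta$, with integer coefficients that do not depend on $\varepsilon$. So for $\|\theta\|_\infty\le1$, the weight $w_\theta$ is bounded away from zero, and it and its first two derivatives are bounded, all uniformly in $\varepsilon$. By (6), the second derivatives of $Q$ are bounded uniformly in $\varepsilon$.

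Difference quotients with step $t$ thus approximate $J(\varepsilon)$ within $O(t)$, uniformly in $\varepsilon$. Letting $\varepsilon\to0$ in (5), and then $t\to0$, gives $J(\varepsilon)\to\frac14I$. Differentiating (6) at $\theta=0$ also shows that the entries of $J(\varepsilon)$ are rational functions of $\varepsilon$. Hence $\det J$ is a nonzero rational function and has finitely many zeros.

Choose $\varepsilon$ close to $1$ with $\det J(\varepsilon)\ne0$, so that $P_0$ is as close to uniform as we wish. Choose a neighborhood of $\theta=0$ on which $w_\theta$ is as close to $1$ as we wish. By the inverse function theorem, its image contains a neighborhood $\mathcal U$ of the constant vector $1/2$.

By (F4), there is a faithful binary $P'$ arbitrarily close to uniform, and its query values $Q'$ are arbitrarily close to $1/2$. For a close enough $P'$ and a small enough $\beta$, every $q$ within $\beta$ of $1/4$ has $q/Q'\in\mathcal U$. The product construction in the proof of Thm. 1 then attains $q$. The three approximations can be chosen so that the product is within a factor $1\pm\alpha$ of uniform. □

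### B.3 Evaluations and circuits

**Proof of Theorem 3.** By Prop. 1, it suffices to evaluate one DAG for each signature.

For the lower bounds, choose $a<b$ in $(0,1)$. In task 1, take $b-a>2\eta$. In task 2, take both in the interval of Thm. 2. By Thms. 1 and 2, there is an admissible distribution $P^*$ with $q\equiv a$. For each signature $s$, there is also an admissible $P^s$ with value $b$ at $s$ and $a$ elsewhere. No answer is correct for both $P^*$ and $P^s$. For a fixed random seed, the runs on these two distributions are identical unless the run on $P^*$ evaluates a DAG with signature $s$.

A deterministic algorithm must therefore evaluate every signature when run on $P^*$. A randomized algorithm gives an answer correct for $P^*$ with probability at least $2/3$ on $P^*$, and at most $1/3$ on $P^s$. So on $P^*$ it evaluates each signature with probability at least $1/3$. Its expected number of evaluations is at least $\mu/3$. Exchanging $a$ and $b$ gives the result for $l$. □

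**Proof of Theorem 4.** Compute $\mathcal P$ by Lemma 5. Following the hashing idea of [15], choose a uniformly random affine map $A:\mathbb F_2^{\mathcal P}\to\mathbb F_2^N$. Let $B=\lceil2/\beta\rceil$. Put $f(z)=\ln B$ if $\Phi(A(z))=1$, and $f(z)=-\ln B$ otherwise.

Output $P_f$, with $\varepsilon=2^{-\mathrm{poly}(n)}$ small enough that the error in Prop. 2 is at most $\beta/2$. Apart from the normalizer $Z$, every factor in (3) is rational and has a circuit of polynomial size. By Prop. 2,

$$|Q_{\mathcal G}-\Phi(A(s(\mathcal G)))|\le\beta\quad\text{for all }\mathcal G\in\mathcal E.$$

This gives the approximating circuit. It also gives $r\le\beta$ when $\Phi$ is unsatisfiable.

Now fix a satisfying input of $\Phi$. The events that $A$ maps a given signature to this input are pairwise independent, and each has probability $2^{-N}$. By Chebyshev's inequality, the probability that none of the $\mu$ events occurs is at most $2^N/\mu\le1/4$. If one occurs, then $r\ge1-\beta$. □

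### B.4 Explicit tables

**Proof of Theorem 5.** We encode a CNF formula in a table. We then apply the standard link between subexponential CNF satisfiability and $\mathrm W[1]$ [3, Ch. 16].

*Construction.* Let $\varphi$ have $N\ge2$ variables and $M=2^\rho$ clauses, repeating clauses if necessary. Put $a=\lceil\frac12\log_2N\rceil$, $k=2^a-1$ and $d=\lceil N/a\rceil$. Split the variables of $\varphi$ into $d$ groups of size at most $a$. A number in $\{0,\dots,k\}$ then encodes an assignment to one group.

The model has $\nu=k+d+2\rho+1$ bits. They are the treatments $X_1,\dots,X_k$, two strings $R,R'\in\{0,1\}^\rho$, the bits $W_1,\dots,W_d$, and $Y$. The query is $P(Y=1\mid do(\mathbf X=\mathbf 1))$. Write $t=\sum_iX_i$, and assign target values in four layers.

| Layer | Bit | Target |
|---|---|---|
| 1 | $X_i$ | $0$ |
| 2 | $R_j$ | none if $t=0$; otherwise $0$ |
| 3 | $R'_j$ | $R_j$ if $t=0$; otherwise $1$ |
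| 3 | $W_i$ | $1$ iff assigning $t$ to group $i$ makes a literal of clause $R$ true |
| 4 | $Y$ | $1$ iff $R=R'$ and some $W_i=1$ |

A bit in layer $j$ that misses its target costs $\nu^{4-j}$. Let $c(\mathbf v)\le\nu^4$ be the total cost, and put

$$B=2^{\nu+3}\nu M,\qquad w(\mathbf v)=B^{\nu^4-c(\mathbf v)},\qquad \Gamma=1+\sum_{\mathbf v}w(\mathbf v).$$

The table has weights $w'(\mathbf v)=\Gamma w(\mathbf v)+\mathbb 1[\mathbf v=\mathbf 1]$. Each has $\nu^{O(1)}$ bits.

*Faithfulness.* Take two variables and a conditioning set disjoint from them, and set the conditioning variables to $1$. Let $(w_{ij})$ be the resulting $2\times2$ marginal table of $w$. The corresponding table of $w'$ has determinant

$$\Gamma\big(\Gamma(w_{11}w_{00}-w_{10}w_{01})+w_{00}\big).$$

This is nonzero, because the entries are integers and $0<w_{00}<\Gamma$. So there are no conditional independences, and the distribution is faithful to the complete CPDAG.

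*The redrawing process.* There are exactly $M$ assignments of cost zero, one for each value of $R$, and they have equal weights.

Once a treatment is frozen at $1$, every bit has a target. The unique cheapest completion of the frozen values then gives each unfrozen bit its target, layer by layer. Indeed, suppose another completion first differs from it in layer $j$. That completion pays at least $\nu^{4-j}$ more in this layer, and saves at most $(\nu-1)\nu^{3-j}$ in later layers.

Each draw in Lemma 2 therefore fails to have minimum cost with probability at most $2^{\nu+1}/B$. Up to a total error of $1/(4M)$, we may assume that the first draw is a uniform assignment of cost zero and that every later draw is the cheapest completion. Let $J$ be the uniformly random value of $R$ in the first draw.

*Unsatisfiable formulas.* Fix any order. Let $t_i$ be the number of treatments that precede both $W_i$ and $Y$. The numbers $t_1,\dots,t_d$ encode an assignment to $\varphi$ that does not depend on $J$.

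In all draws after the first, $R_j$ equals $J_j$ if it precedes every treatment, and equals $0$ otherwise. Likewise, $R'_j$ equals $J_j$ if it precedes every treatment, and equals $1$ otherwise. So if $R=R'$ when $Y$ is frozen, then $R=J$ in every draw up to that point. In that case, $W_i$ records whether $t_i$ satisfies clause $J$. Hence $Y$ is frozen at $1$ only if the encoded assignment satisfies clause $J$. For unsatisfiable $\varphi$, this gives $r\le1-\frac3{4M}$.

*Satisfiable formulas.* Let $t_1,\dots,t_d$ encode a satisfying assignment. Put $R$ and $R'$ first, put each $W_i$ after exactly $t_i$ treatments, and put $Y$ last. Then $Y$ is frozen at $1$ for every $J$, so $r\ge1-\frac1{4M}$. Thus $r$ determines whether $\varphi$ is satisfiable.

*One non-binary variable.* For part 2, merge $R$ and $R'$ into one variable. The orders of the merged model correspond to the orders in which these bits are consecutive, and have the same query values. They include the order just used, so both estimates remain valid. The faithfulness proof also applies, using the all-zero and all-one values of the merged variable. There are now $n=k+d+2=\Theta(N/\log N)$ variables, so $n!=2^{O(N)}$.

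*Running time.* In both versions, the table has size $L\le2^{O(N/\log N)}M^{O(1)}$ and can be written in time of the same form. An algorithm as in either part would therefore decide $\varphi$ in time $2^{o(N)}M^{O(1)}$, with a computable rate in the $o(N)$.

Given a graph on $D\ge2$ vertices and $\kappa\ge2$, take $\kappa$ blocks of $\lceil\log_2D\rceil$ Boolean variables. For every two blocks and every pair of strings that does not name an edge, add a clause forbidding that pair. The formula is satisfiable exactly when the graph has a $\kappa$-clique. It has $N=\kappa\lceil\log_2D\rceil$ variables and $M=O(\kappa^2D^2)$ clauses.

Once $D$ exceeds a computable function of $\kappa$, the factor $2^{o(N)}$ is at most $D$, and the total time is $(\kappa D)^{O(1)}$. Smaller graphs can be searched exhaustively in time depending only on $\kappa$. This would give $\mathrm{FPT}=\mathrm W[1]$. □
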